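\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fV}{\mathcal{V}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Analysis of Nonexpansive\\
Stochastic Approximations with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximations with nonexpansive operators and Markovian noise arise
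in average reward reinforcement learning. Blaser and Zhang proved that they
converge almost surely to a fixed point, for any norm on $\R^d$. We give a short
and elementary proof of this theorem. Observed only at the times
$1,4,9,16,\dots$, the iterates follow the noiseless iteration up to summable
errors, and a telescoping argument shows that any such sequence converges. The
only probabilistic input is a variance bound for the visit counts of a finite
Markov chain. The proof uses no Poisson equation, martingale, or ODE. It also
widens the range of the learning rate exponent from $(4/5,1]$ to $(3/4,1]$ and
removes a moment condition on the additive noise.
\end{abstract}

\section{Introduction}
Many learning algorithms search for a fixed point of a map that can only be
evaluated with noise. They are instances of stochastic approximation (SA,
\citealp{robbins1951}), which starts from some $x_0\in\R^d$ and iterates
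\begin{equation}\label{eq:sa}
  x_{n+1}=x_n+\alpha_{n+1}\big(H(x_n,Y_{n+1})-x_n\big). \tag{SA}
\end{equation}
Here $\{\alpha_n\}$ are learning rates, $\{Y_n\}$ is the noise, and the map of
interest is the average $h$ of $H$ over the noise. In average reward
reinforcement learning (RL), $\{Y_n\}$ is a Markov chain and $h$ is typically
just nonexpansive, in a norm that is not Euclidean.

Without noise, \eqref{eq:sa} is the Krasnoselskii-Mann (KM) iteration, whose
convergence for general norms is due to \citet{ishikawa1976}.
\citet{cominetti2014} bound its residuals through a fox-and-hare model, and
\citet{bravo2019} extend that bound to iterations with errors. Building on this,
\citet{bravo2024} treat stochastic KM (SKM) iterations with martingale
difference noise, and \citet{blaser2026} treat Markovian noise.

The main theorem of \citet[Theorem~2.6]{blaser2026} states that the iterates
converge almost surely to a fixed point of $h$. Its proof splits the noise into
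four parts with Poisson's equation and controls a moving average of each part.
It takes fifteen auxiliary lemmas, an extension of the ODE method of
\citet{borkar2009}, and the bound of \citet{bravo2019}. We know of no simpler
proof in the literature.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of almost sure convergence.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{blaser2026}} & \textbf{This work}\\
\midrule
Markovian noise & Poisson's equation, martingales & variance of visit counts\\
Moving average of the noise & stability, extended ODE method & not needed\\
Vanishing residuals & fox-and-hare bound (cited) & telescoping sum (proved)\\
Learning rate exponent & $(4/5,1]$ & $(3/4,1]$\\
Moments of the additive noise & second moment $\fO(1/n)$ & not needed\\
\bottomrule
\end{tabular}
\end{table}

This work has two parts. \textbf{First}, and mainly, Theorem~\ref{thm:main}
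gives the almost sure convergence without any of those tools
(Table~\ref{tab:comparison}). We merge all updates between two consecutive
squares into one. Such a block is short enough that the iterate barely moves,
and long enough that the chain visits its states in nearly stationary
proportions. Merging updates is the skeleton technique that \citet{qian2024}
developed for contractions. Our observation is that, along the squares, the
resulting errors are \emph{absolutely} summable, so that no contraction is
needed to absorb them. The complete proof consists of Section~\ref{sec:asym} and
the two lemmas of Appendix~\ref{app:asym}. \textbf{Second}, we show that the
same blocks recover the other two results of \citet{blaser2026}, namely the
residual rate (Theorem~\ref{thm:rate}) and the convergence of average reward
temporal difference (TD) learning (Theorem~\ref{thm:td}).

\paragraph{Notations} Throughout, $\norm{\cdot}$ is a fixed, arbitrary norm on
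$\R^d$, and $\mathbb{I}$ is the indicator function. The constants implied by
$\fO(\cdot)$ and $\Theta(\cdot)$ are deterministic.

\section{Asymptotic Analysis of SKM Iterations}\label{sec:asym}
Following \citet{blaser2026}, we add a random perturbation $\epsilon_n\in\R^d$
to \eqref{eq:sa} and study
\begin{equation}\label{eq:skm}
  x_{n+1}=x_n+\alpha_{n+1}\big(H(x_n,Y_{n+1})-x_n+\epsilon_{n+1}\big),
  \tag{SKM}
\end{equation}
where $\fY$ is a finite set and $H:\R^d\times\fY\to\R^d$.

\begin{assumption}[Ergodicity]\label{as:chain}
$\{Y_n\}$ is an irreducible and aperiodic Markov chain on $\fY$.
\end{assumption}
Write $P$ for its transition matrix and $\mu$ for its stationary distribution.
The initial distribution is arbitrary.

\begin{assumption}[1-Lipschitz]\label{as:lip}
$\norm{H(x,y)-H(x',y)}\le\norm{x-x'}$ for all $x,x'\in\R^d$ and $y\in\fY$.
\end{assumption}
As an average of nonexpansive maps, $h(x)\doteq\sum_y\mu(y)H(x,y)$ is then
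nonexpansive.

\begin{assumption}[Fixed Points]\label{as:fix}
The set $\fX_*\doteq\{x: h(x)=x\}$ is nonempty.
\end{assumption}

\begin{assumption}[Learning Rate]\label{as:lr}
$\alpha_n=(n+1)^{-b}$ for $n\ge1$, where $b\in(\frac34,1]$.
\end{assumption}

\begin{assumption}[Additive Noise]\label{as:noise}
$\sum_{k\ge1}\alpha_k\norm{\epsilon_k}<\infty$ almost surely.
\end{assumption}

\citet{blaser2026} require in addition that $b>\frac45$ and
$\E[\norm{\epsilon_n}^2]=\fO(1/n)$, so the next theorem contains theirs.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:chain}--\ref{as:noise}, the iterates $\{x_n\}$ of
\eqref{eq:skm} converge almost surely to a point $x_*\in\fX_*$, which may depend
on the sample path.
\end{theorem}

\begin{proof}
Let $\xi_k(y)\doteq\mathbb{I}\{Y_k=y\}-\mu(y)$. For $m\ge1$, consider the block
$I_m\doteq\{m^2+1,\dots,(m+1)^2\}$ and put
\[
  z_m\doteq x_{m^2},\qquad
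  \beta_m\doteq\sum_{k\in I_m}\alpha_k,\qquad
  \eta_m\doteq\sum_{k\in I_m}\alpha_k\norm{\epsilon_k},\qquad
  D_m\doteq\sum_{y\in\fY}\Big|\sum_{k\in I_m}\alpha_k\xi_k(y)\Big|.
\]
The block has $2m+1$ steps, each of size $\Theta(m^{-2b})$. The variance bound
$\E[(\sum_{k\in I_m}\alpha_k\xi_k(y))^2]=\fO(\sum_{k\in I_m}\alpha_k^2)$ holds
by Lemma~\ref{lem:var}. Hence
\begin{equation}\label{eq:orders}
  \beta_m=\Theta(m^{1-2b}),\qquad
  \E[D_m]\le\sqrt{\E[D_m^2]}=\fO(m^{1/2-2b}).
\end{equation}
Since $\frac34<b\le1$, the series $\sum\beta_m$ diverges, while $\sum\beta_m^2$
and $\sum\E[D_m]$ converge. Together with Assumption~\ref{as:noise}, this gives
\begin{equation}\label{eq:summable}
  \sum_m\,(\beta_m^2+D_m+\eta_m)<\infty\quad\text{a.s.}
\end{equation}
Fix a sample path on which \eqref{eq:summable} holds. The rest of the proof is
deterministic.

We first bound the movement inside a block. Let $G(x,y)\doteq H(x,y)-x$. This
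function is 2-Lipschitz in $x$, so
\[
  \norm{G(z_m,y)}\le K_m\doteq C_H(1+\norm{z_m}),\qquad
  \text{where } C_H\doteq2+\max_y\norm{H(0,y)}.
\]
For $k\in I_m$, the update \eqref{eq:skm} reads
\[
  x_k-z_m=(1-\alpha_k)(x_{k-1}-z_m)
  +\alpha_k\big(H(x_{k-1},Y_k)-H(z_m,Y_k)\big)
  +\alpha_k\big(G(z_m,Y_k)+\epsilon_k\big).
\]
Thus $\norm{x_k-z_m}\le\norm{x_{k-1}-z_m}+\alpha_k(K_m+\norm{\epsilon_k})$, and
summing gives
\begin{equation}\label{eq:move}
  \norm{x_k-z_m}\le\beta_mK_m+\eta_m\qquad\text{for } m^2\le k\le(m+1)^2.
\end{equation}

Next we add up the updates in the block. Because
$G(z,Y_k)=h(z)-z+\sum_y\xi_k(y)G(z,y)$ for every $z$, the result is one step of
an inexact KM iteration,
\begin{equation}\label{eq:ikm}
  z_{m+1}=z_m+\beta_m\big(h(z_m)-z_m\big)+e_m, \tag{IKM}
\end{equation}
with the error
\[
  e_m=\sum_{k\in I_m}\alpha_k\big(G(x_{k-1},Y_k)-G(z_m,Y_k)\big)
     +\sum_{y\in\fY}\Big(\sum_{k\in I_m}\alpha_k\xi_k(y)\Big)G(z_m,y)
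     +\sum_{k\in I_m}\alpha_k\epsilon_k.
\]
By \eqref{eq:move}, the first term has norm at most
$2\beta_m(\beta_mK_m+\eta_m)$. The other two have norms at most $D_mK_m$ and
$\eta_m$. Choose $m_0$ such that $\beta_m\le\frac12$ for all $m\ge m_0$. For
these $m$,
\begin{equation}\label{eq:err}
  \norm{e_m}\le(2\beta_m^2+D_m)K_m+2\eta_m
  \le 2C_H(\beta_m^2+D_m+\eta_m)(1+\norm{z_m}).
\end{equation}
The coefficient of $1+\norm{z_m}$ is summable by \eqref{eq:summable}, so
Lemma~\ref{lem:ikm} shows that $z_m$ converges to some $x_*\in\fX_*$. In
particular, $K_m$ is bounded. The right side of \eqref{eq:move} therefore tends
to $0$, and $x_n\to x_*$.
\end{proof}

\begin{remark}
The random variable $D_m$ involves the chain but not the iterates. This is why
the proof needs no moment bound on $x_n$ and allows $\epsilon_n$ to depend on
the chain in any way. The squares balance the two sources of error. Over $L$
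steps of size $\alpha$, freezing the iterate costs about $(\alpha L)^2$, and
replacing visit frequencies by $\mu$ costs about $\alpha\sqrt L$. For blocks
between consecutive squares, both costs become summable at the same threshold
$b=\frac34$.
\end{remark}

\section{Finite Sample Analysis of SKM Iterations}\label{sec:rate}
The same blocks give the rate of \citet[Theorem~3.1]{blaser2026}. In this
section only, we use the deterministic residual bound of \citet{bravo2019}, as
they do. Let $\tau_n\doteq\sum_{k=1}^n\alpha_k(1-\alpha_k)$.

\begin{theorem}\label{thm:rate}
In addition to Assumptions \ref{as:chain}--\ref{as:noise}, suppose that $x_0$ is
deterministic and $\E[\norm{\epsilon_n}^2]=\fO(1/n)$. Then
\[
  \E\big[\norm{x_n-h(x_n)}\big]=\fO(1/\sqrt{\tau_n})=
  \begin{cases}
    \fO(n^{-(1-b)/2}) & \text{if } \frac34<b<1,\\
    \fO(1/\sqrt{\log n}) & \text{if } b=1.
  \end{cases}
\]
\end{theorem}

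\begin{proof}
For $m\ge m_0$, let $s_m\doteq\sum_{j=m_0}^{m-1}\beta_j(1-\beta_j)$. We have
$\beta_m=\fO(1/\sqrt m)$ and hence $s_m=\fO(\sqrt m)$. By Lemma~\ref{lem:mom},
$\E[\norm{z_m}]$ is bounded and
\begin{equation}\label{eq:Ee}
  \sum_{j\ge m_0}\E[\norm{e_j}]<\infty,\qquad
  \E[\norm{e_j}]=\fO(\beta_j/\sqrt j)=\fO(\beta_j/s_{j+1}).
\end{equation}
Fix $\bar x\in\fX_*$. The random variable
$\kappa\doteq2\norm{z_{m_0}-\bar x}+\sum_{j\ge m_0}\norm{e_j}$ is integrable,
and \eqref{eq:fejer} gives $\norm{h(z_j)-z_{m_0}}\le\kappa$ for all $j\ge m_0$.
With $\sigma(s)\doteq\min\{1,1/\sqrt{\pi s}\}$, Lemma~\ref{lem:bcp} yields, for
$m>m_0$,
\[
  \E\big[\norm{z_m-h(z_m)}\big]\le\E[\kappa]\,\sigma(s_m)
  +2\sum_{j=m_0}^{m-1}\E[\norm{e_j}]\,\sigma(s_m-s_{j+1})
  +\frac{2\,\E[\norm{e_m}]}{\beta_m}.
\]
By \eqref{eq:Ee}, the first term, the last term, and the part of the sum with
$s_{j+1}\le s_m/2$ are all $\fO(1/\sqrt{s_m})$. For the rest of the sum, note
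that $\beta_j\le2(s_{j+1}-s_j)\le1$ and $\sigma(s)\le\sqrt{2/(s+1)}$. By
\eqref{eq:Ee} again, it is at most
\[
  \fO(1/s_m)\sum_{j=m_0}^{m-1}\frac{s_{j+1}-s_j}{\sqrt{s_m-s_j}}
  \le\fO(1/s_m)\int_0^{s_m}\frac{ds}{\sqrt{s_m-s}}=\fO(1/\sqrt{s_m}).
\]
Finally, let $n\in I_m$. By \eqref{eq:move}, the residuals at $x_n$ and $z_m$
differ by at most $2(\beta_mK_m+\eta_m)$, whose expectation is
$\fO(\beta_m)=\fO(1/s_m)$. Since $\tau_n\le2s_m+\fO(1)$, the claim follows.
\end{proof}

\section{Application in Average Reward Temporal Difference Learning}
\label{sec:td}

\subsection{Reinforcement Learning Background}
Consider a Markov decision process with finite state and action spaces $\fS$ and
$\fA$, rewards $r(s,a)$, and transition probabilities $p(s'|s,a)$. A policy
$\pi$ generates $A_t\sim\pi(\cdot|S_t)$, $R_{t+1}=r(S_t,A_t)$, and
$S_{t+1}\sim p(\cdot|S_t,A_t)$.

\begin{assumption}[Ergodicity]\label{as:mdp}
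Under $\pi$, the chain $\{S_t\}$ is irreducible and aperiodic.
\end{assumption}

Let $P_\pi$ be the transition matrix of this chain, $d_\pi$ its stationary
distribution, and $r_\pi(s)\doteq\sum_a\pi(a|s)r(s,a)$. The average reward is
$\bar J_\pi\doteq d_\pi^\top r_\pi$. The Bellman equation
$v=r_\pi-\bar J_\pi\mathbf 1+P_\pi v$ has a nonempty solution set $\fV_*$
\citep{puterman2014}.

\subsection{Average Reward Temporal Difference Learning}
In tabular form, the algorithm of \citet{tsitsiklis1999} is
\begin{align*}
  J_{t+1}&=J_t+\tfrac1{t+1}(R_{t+1}-J_t),\\
  v_{t+1}(S_t)&=v_t(S_t)
     +\alpha_{t+1}\big(R_{t+1}-J_t+v_t(S_{t+1})-v_t(S_t)\big),
\end{align*}
with the other entries of $v_t$ unchanged. \citet[Theorem~4.2]{blaser2026} prove
the following for $b>\frac45$. They control $J_t$ by citing two convergence
rates for linear TD. Here Lemma~\ref{lem:var} suffices.

\begin{theorem}\label{thm:td}
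Under Assumptions \ref{as:lr} and \ref{as:mdp}, $\{v_t\}$ converges almost
surely to a point of $\fV_*$, which may depend on the sample path.
\end{theorem}

\begin{proof}
The chain $Y_{t+1}\doteq(S_t,A_t,S_{t+1})$ is irreducible and aperiodic on the
support of its stationary distribution $\mu(s,a,s')=d_\pi(s)\pi(a|s)p(s'|s,a)$.
Let $H(v,(s,a,s'))$ be the vector $v$ with its entry $s$ replaced by
$r(s,a)-\bar J_\pi+v(s')$. Then $H$ is 1-Lipschitz in $\norm{\cdot}_\infty$, and
\[
  h(v)-v=\operatorname{diag}(d_\pi)\,(r_\pi-\bar J_\pi\mathbf 1+P_\pi v-v),
\]
so $\fX_*=\fV_*$. The iterates $\{v_t\}$ follow \eqref{eq:skm} with
$\epsilon_{t+1}(s)=\mathbb{I}\{s=S_t\}(\bar J_\pi-J_t)$. For $t\ge1$, $J_t$ is
the mean of $R_1,\dots,R_t$, so
\[
  J_t-\bar J_\pi=\sum_{y=(s,a,s')}r(s,a)\,\frac1t\sum_{k=1}^t\xi_k(y).
\]
Lemma~\ref{lem:var} gives $\E[|J_t-\bar J_\pi|]=\fO(1/\sqrt t)$. Hence
$\sum_{t\ge2}\alpha_t\norm{\epsilon_t}_\infty$ has finite expectation,
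Assumption~\ref{as:noise} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Related Work}
\paragraph{Blocking Arguments}
Passing to the squares is a classical way to prove the strong law of large
numbers from a variance bound \citep{rajchman1932}. In SA, blocks over which the
learning rates have a roughly constant sum are standard \citep{bertsekas1996}.
The closest work to ours in technique is \citet{qian2024}, who let these sums
tend to zero and obtain a recursion of the form \eqref{eq:ikm}. They assume that
$h$ is a contraction and analyze the recursion with supermartingales. We bound
its errors by visit counts and argue on each sample path.

\paragraph{KM Iterations}
We claim no novelty for the statement of Lemma~\ref{lem:ikm}. It is the theorem
of \citet{ishikawa1976} in $\R^d$, perturbed by summable errors
\citep[cf.][Theorems 1.1 and 2.4]{bravo2019}. Its key step \eqref{eq:gk} is a
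version with errors of the inequality of \citet{goebel1983}, which we obtain
from one telescoping sum. The first and last steps of its proof are the usual
quasi-Fej\'er argument. Other treatments of Ishikawa's theorem include
\citet{borwein1992} and \citet{hester2020}.

\paragraph{Nonexpansive SA}
\citet{abounadi2002} apply the ODE method when the fixed point is unique. More
recently, \citet{cortild2026} and \citet{tamizholi2026} analyze SKM iterations
in Hilbert and Euclidean spaces, a setting that excludes the infinity norm of
Section~\ref{sec:td}. \citet{kaya2026} allow general norms and Markovian noise,
but they study Halpern iterations and rely on Poisson's equation.

\section{Conclusion}
Along the squares, a nonexpansive SA with finite Markovian noise is a KM
iteration with summable errors. This reduces the theorem of \citet{blaser2026}
to a variance bound and a telescoping sum. We do not claim that the threshold
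$b>\frac34$ is optimal. For martingale difference noise with bounded variance,
\citet{bravo2024} reach $b>\frac23$. The proof of Theorem~\ref{thm:main} uses
the Markov property only through Lemma~\ref{lem:var}, so it applies unchanged to
any process on a finite set that satisfies the same variance bound.

\appendix

\section{Mathematical Background}
The first result below is the only one quoted in the proof of
Theorem~\ref{thm:main}. The second is used only for Theorem~\ref{thm:rate}.

\begin{lemma}[Theorem 4.9 of \citealp{levin2017}]\label{lem:mix}
Let $P$ be an irreducible and aperiodic transition matrix on a finite set, with
stationary distribution $\mu$. There are $c>0$ and $\lambda\in(0,1)$ such that
$|P^n(y',y)-\mu(y)|\le c\lambda^n$ for all $y,y'$ and all $n\ge0$.
\end{lemma}

\begin{lemma}[Theorem 1.1 of \citealp{bravo2019}]\label{lem:bcp}
Let $h:\R^d\to\R^d$ be nonexpansive. Suppose that, for all $m\ge m_0$,
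\eqref{eq:ikm} holds with $\beta_m\in(0,1)$ and
$\norm{h(z_m)-z_{m_0}}\le\kappa$. Put
$s_m\doteq\sum_{j=m_0}^{m-1}\beta_j(1-\beta_j)$ and
$\sigma(s)\doteq\min\{1,1/\sqrt{\pi s}\}$, with $\sigma(0)=1$. Then, for all
$m\ge m_0$,
\[
  \norm{z_m-h(z_m)}\le\kappa\,\sigma(s_m)
  +2\sum_{j=m_0}^{m-1}\norm{e_j}\,\sigma(s_m-s_{j+1})
  +\frac{2\norm{e_m}}{\beta_m}.
\]
\end{lemma}

\section{Additional Lemmas from Section \ref{sec:asym}}\label{app:asym}

\begin{lemma}[Visit Counts]\label{lem:var}
Under Assumption~\ref{as:chain}, there is a constant $C$, depending only on $P$,
such that for every initial distribution, every $y\in\fY$, and all finitely
supported real weights $\{w_k\}$,
\[
  \E\Big[\Big(\sum_kw_k\xi_k(y)\Big)^2\Big]\le C\sum_kw_k^2.
\]
\end{lemma}

\begin{proof}
For $k\le l$, the Markov property, $|\xi_k(y)|\le1$, and Lemma~\ref{lem:mix}
give
\[
  \big|\E[\xi_k(y)\xi_l(y)]\big|
  =\big|\E\big[\xi_k(y)\big(P^{l-k}(Y_k,y)-\mu(y)\big)\big]\big|
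  \le c\lambda^{l-k}.
\]
Expanding the square and using $|w_kw_l|\le(w_k^2+w_l^2)/2$ proves the claim
with $C=2c/(1-\lambda)$.
\end{proof}

\begin{lemma}[Inexact KM]\label{lem:ikm}
Let $h:\R^d\to\R^d$ be nonexpansive with a nonempty set $\fX_*$ of fixed points.
Suppose that, for all $m\ge m_0$, \eqref{eq:ikm} holds with
$\beta_m\in(0,\frac12]$ and $\norm{e_m}\le\gamma_m(1+\norm{z_m})$. If
$\sum\beta_m=\infty$ and $\sum\gamma_m<\infty$, then $\{z_m\}$ converges to a
point of $\fX_*$.
\end{lemma}

\begin{proof}
All indices below are at least $m_0$. For every $\bar x\in\fX_*$,
nonexpansiveness gives
\begin{equation}\label{eq:fejer}
  \norm{z_{m+1}-\bar x}\le\norm{z_m-\bar x}+\norm{e_m}.
\end{equation}
So $a_m\doteq1+\norm{\bar x}+\norm{z_m-\bar x}$ satisfies
$a_{m+1}\le(1+\gamma_m)a_m$. Hence $\{z_m\}$ is bounded, and the tails
$E_m\doteq\sum_{j\ge m}\norm{e_j}$ are finite and tend to $0$.

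We now show that the residual $g_m\doteq h(z_m)-z_m$ tends to $0$. With
$\Delta_m\doteq h(z_{m+1})-h(z_m)-e_m$, we have
\begin{equation}\label{eq:res}
  g_{m+1}=(1-\beta_m)g_m+\Delta_m,\qquad
  \norm{\Delta_m}\le\beta_m\norm{g_m}+2\norm{e_m}.
\end{equation}
Thus $\rho_m\doteq\norm{g_m}+2E_m$ is nonincreasing, and $\rho_m$ and
$\norm{g_m}$ have a common limit $\rho\ge0$. Moreover, the sums
$\sum_{j=m}^{n-1}\Delta_j=h(z_n)-h(z_m)-\sum_{j=m}^{n-1}e_j$ are bounded in norm
by some $B$ independent of $m$ and $n$.

Fix $T>0$. Given $m$, let $n$ be the first index with
$\sum_{j=m}^{n-1}\beta_j\ge T$, and put
$q_j\doteq\prod_{i=m}^{j-1}(1-\beta_i)^{-1}$. Since $\beta_i\le\frac12$, we have
$(1-\beta_i)^{-1}\le\exp(2\beta_i)$ and $1=q_m\le\dots\le q_n\le\exp(2T+1)$.
Summing the identities $q_{j+1}\Delta_j=q_{j+1}g_{j+1}-q_jg_j$ and
$q_{j+1}\beta_j=q_{j+1}-q_j$ gives
\[
  q_ng_n=g_m+\sum_{j=m}^{n-1}\Delta_j+\sum_{j=m}^{n-1}(q_{j+1}-1)\Delta_j,
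  \qquad
  \sum_{j=m}^{n-1}(q_{j+1}-1)\beta_j\le q_n-1-T.
\]
By \eqref{eq:res}, $\norm{\Delta_j}\le\beta_j\rho_m+2\norm{e_j}$ for $j\ge m$.
Therefore $q_n\norm{g_n}\le\rho_m+B+(q_n-1-T)\rho_m+2q_nE_m$, that is,
\begin{equation}\label{eq:gk}
  T\rho_m\le B+q_n\big(\rho_m-\norm{g_n}+2E_m\big).
\end{equation}
As $m\to\infty$, the factor $q_n$ stays bounded and the bracket tends to $0$, so
$T\rho\le B$. Since $T$ is arbitrary, $\rho=0$.

Finally, the bounded sequence $\{z_m\}$ has a cluster point $x_*$, and $g_m\to0$
implies $x_*\in\fX_*$. By \eqref{eq:fejer}, $\norm{z_m-x_*}+E_m$ is
nonincreasing. It tends to $0$ along a subsequence, so $z_m\to x_*$.
\end{proof}

\section{Additional Lemmas from Section \ref{sec:rate}}

\begin{lemma}[Moments]\label{lem:mom}
Under the assumptions of Theorem~\ref{thm:rate}, $\sup_m\E[\norm{z_m}]<\infty$
and $\E[\norm{e_m}]=\fO(m^{1/2-2b})$.
\end{lemma}

\begin{proof}
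Write $\delta_m\doteq m^{1/2-2b}$. This sequence is summable,
$\beta_m^2=\fO(\delta_m)$, and $\E[\eta_m]=\fO(\beta_m/m)=\fO(\delta_m)$.

Let $\{\tilde x_n\}$ follow \eqref{eq:skm} with the same $x_0$ and $\{Y_n\}$,
but with $\epsilon_n=0$. Each map $x\mapsto(1-\alpha_k)x+\alpha_kH(x,Y_k)$ is
nonexpansive, so
$\norm{x_n-\tilde x_n}\le\Lambda\doteq\sum_k\alpha_k\norm{\epsilon_k}$.
Minkowski's inequality gives $\E[\Lambda^2]<\infty$.

Fix $\bar x\in\fX_*$ and let
$a_m\doteq1+\norm{\bar x}+\norm{\tilde x_{m^2}-\bar x}$. This is a function of
$Y_1,\dots,Y_{m^2}$ and takes finitely many values. Applying \eqref{eq:err} and
\eqref{eq:fejer} to $\{\tilde x_n\}$ gives, for $m\ge m_0$,
\[
  a_{m+1}\le\big(1+2C_H(\beta_m^2+D_m)\big)a_m.
\]
Lemma~\ref{lem:var}, applied to the chain started from $Y_{m^2}$, gives
$\E[D_m\mid Y_1,\dots,Y_{m^2}]=\fO(\delta_m)$. Hence
$\E[a_{m+1}]\le(1+\fO(\delta_m))\E[a_m]$. It follows that $\E[a_m]$ is bounded
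and $\E[D_ma_m]=\fO(\delta_m)$. Also, $\E[D_m\Lambda]=\fO(\delta_m)$ by
\eqref{eq:orders} and the Cauchy-Schwarz inequality.

Since $1+\norm{z_m}\le a_m+\Lambda$, we conclude that $\E[\norm{z_m}]$ is
bounded and $\E[D_mK_m]=\fO(\delta_m)$. The first inequality in \eqref{eq:err}
now gives $\E[\norm{e_m}]=\fO(\delta_m)$.
\end{proof}

\end{document}
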